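**Minimax Invariant Estimation of Finite Population Quantiles: A Short Proof**

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malinovsky and Rinott showed that simple random sampling, together with a suitable order statistic, is a minimax strategy for estimating a quantile of a finite population. The competing strategies may use any design of the same sample size and any estimator, possibly randomized and label dependent, that is invariant under increasing transformations.

We give a short, self-contained proof of this theorem in its full generality. An invariant estimator is determined by its behavior when the observed values are $1,\dots,n$. When the population is a random permutation, the sampled labels, listed by increasing value, are independent of the sorted values. These two facts give the lower bound directly, without symmetrizing the estimator or changing the design.

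*Keywords:* Monotone transformations, least favorable prior, order statistics, sampling design, median

---

## 1. Introduction

This paper concerns the joint choice of a sampling design and an estimator for a quantile of a finite population. Theorem 5.2 of Malinovsky and Rinott (2011), hereafter MR, states that among strategies with an invariant estimator, the maximal risk is minimized by drawing a simple random sample and reporting a fixed order statistic. What has to be shown is that nothing can be gained from unequal sampling probabilities, from the labels, or from randomization.

The proof in MR, the only one we know of, is a reduction to the symmetric case. After describing the invariant estimators (their Proposition 4.1), it builds a new randomized estimator out of the given design and estimator. It checks that the new estimator is symmetric and invariant (Lemmas 5.1 and 5.2, Theorem 5.1), and that under simple random sampling its maximal risk is no larger than the original one (Proposition 5.1). It then solves the symmetric problem (Theorem 4.1), invoking a conversion of behavioral estimators into randomized ones (Proposition 3.1 and Lemma 3.1).

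We keep a version of the first step and replace the rest of this chain by one conditioning argument. The device is to record the data as a list of labels and a list of values, both sorted by value. Invariance forces the estimator to select an order statistic by looking at the first list alone. In a randomly permuted population, that list says nothing about the second.

The ingredients have a long history. For iid samples, the fact that invariant estimators are randomly chosen order statistics is found in Uhlmann (1963), Ferguson (1967) and Zieliński (1999). Our Lemma 3.1 is a labeled form of it, and, like the proofs of Ferguson and MR, it uses a transformation that fixes the observations. Averaging the risk over permutations of a population goes back to Blackwell and Girshick (1954); see also Joshi (1979), Stenger (1979) and Rinott (2009). The same average occurs in MR's Proposition 5.1, and the saving here comes from evaluating it directly. The independence we use is the classical independence of ranks and order statistics, which Wu (2026) applies in a similar way to adaptive selection by comparisons.

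Section 2 sets up the problem. The entire proof of the theorem consists of Lemma 3.1 and Section 4.1. Section 4.2 contains complements that the proof does not need, including a short argument identifying the optimal estimator of the median.

## 2. Definitions and notations

Fix integers $1\le n\le N$ and $1\le k\le N$, and let $\mathcal N=\{1,\dots,N\}$. A **population** is a vector $x=(x_1,\dots,x_N)$ in the set $\Upsilon$ of real vectors with distinct coordinates. Its distribution function is $F_x(a)=\#\{i:x_i\le a\}/N$. We estimate its $k$-th smallest value under the **loss**

$$L(a,x)=G\left(\left|F_x(a)-\frac kN\right|\right),\qquad a\in\mathbb R,$$

where $G$ is nonnegative and increasing. Thus reporting the $m$-th smallest population value costs $g(m):=G(|m-k|/N)$.

A **design** $\mathcal P$ is a probability distribution, not depending on $x$, on the $n$-element subsets $S$ of $\mathcal N$. **Simple random sampling** is the uniform design $\mathcal P_s$. We write the **data** $\{(i,x_i):i\in S\}$ as

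$$D=(\mathbf i,\mathbf y),\qquad \mathbf i=(i_1,\dots,i_n),\quad \mathbf y=(y_1,\dots,y_n),$$

where $y_1<\dots<y_n$ are the observed values and $i_j$ is the label of the unit with value $y_j$. No information is lost in this notation. When the two lists are random, we write $\mathbf I$ and $\mathbf Y=(Y_1,\dots,Y_n)$.

A **behavioral estimator** $\delta$ specifies, for each $(\mathbf i,\mathbf y)$, the law of a real random variable $Z_{\mathbf i,\mathbf y}$, the reported estimate. The **risk** $R(\mathcal P,\delta;x)$ is the expected loss over the choice of the sample and of the estimate. Let $\Phi$ be the group of strictly increasing continuous maps of $\mathbb R$ onto itself, acting on $\mathbf y$ coordinatewise. The estimator is **invariant** if

$$Z_{\mathbf i,\varphi(\mathbf y)}\overset{\mathcal L}{=}\varphi(Z_{\mathbf i,\mathbf y})\qquad\text{for all }\mathbf i,\ \mathbf y\text{ and }\varphi\in\Phi, \tag{1}$$

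where $\overset{\mathcal L}{=}$ means equality in law.

This definition covers the other invariant estimators considered by MR. A **nonrandomized** one is a function with $t(\mathbf i,\varphi(\mathbf y))=\varphi(t(\mathbf i,\mathbf y))$, and a **randomized** one is a randomly chosen function $T$ of this kind. Setting $Z_{\mathbf i,\mathbf y}=T(\mathbf i,\mathbf y)$ gives (1) and leaves the risk unchanged.

Finally, let $A_1<\dots<A_n$ be the elements of a uniformly chosen $n$-element subset of $\mathcal N$. Put

$$r_j=E\,g(A_j),\qquad j=1,\dots,n, \tag{2}$$

and let $j^*$ be any index minimizing $r_j$.

## 3. Invariant estimators

Given an invariant estimator, let

$$J_{\mathbf i}:=Z_{\mathbf i,(1,\dots,n)}$$

be the estimate it reports when the units $i_1,\dots,i_n$ have the values $1,\dots,n$.

**Lemma 3.1.** *Almost surely $J_{\mathbf i}\in\{1,\dots,n\}$, and $Z_{\mathbf i,\mathbf y}\overset{\mathcal L}{=}y_{J_{\mathbf i}}$ for every $\mathbf y$.*

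*Proof.* Let $\psi(z)=z+\frac12\operatorname{dist}(z,\{1,\dots,n\})$. This map is continuous and piecewise linear with slopes $\frac12$ and $\frac32$, so it belongs to $\Phi$. It fixes $1,\dots,n$, so (1) gives $\psi(J_{\mathbf i})\overset{\mathcal L}{=}J_{\mathbf i}$. The nonnegative variable $\arctan\psi(J_{\mathbf i})-\arctan J_{\mathbf i}$ therefore has mean zero. Hence $\psi(J_{\mathbf i})=J_{\mathbf i}$ almost surely, which is the first claim.

Now take any $\varphi\in\Phi$ with $\varphi(j)=y_j$ for $j=1,\dots,n$. By (1), $Z_{\mathbf i,\mathbf y}\overset{\mathcal L}{=}\varphi(J_{\mathbf i})=y_{J_{\mathbf i}}$. $\square$

## 4. Minimax results

### 4.1. The minimax invariant strategy

**Theorem 4.1** (MR, Theorem 5.2). *The strategy $(\mathcal P_s,Y_{j^*})$ is minimax:*

$$\inf_{\mathcal P,\,\delta}\ \sup_{x\in\Upsilon}R(\mathcal P,\delta;x)=\sup_{x\in\Upsilon}R(\mathcal P_s,Y_{j^*};x)=r_{j^*},$$

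*where $\mathcal P$ ranges over all designs of sample size $n$, and $\delta$ over all invariant estimators, whether nonrandomized, randomized or behavioral.*

*Proof.* Under $\mathcal P_s$, the population ranks of the sampled units form a uniform $n$-element subset of $\mathcal N$. Hence the invariant estimator $Y_j$ has risk $r_j$ at every $x$. In particular, our $j^*$ is that of MR, and the value $r_{j^*}$ is attained.

For the lower bound, fix $\mathcal P$ and an invariant $\delta$. Let the population $X$ be a uniformly random permutation of $(1,\dots,N)$, independent of $S\sim\mathcal P$. For distinct labels $i_1,\dots,i_n$ and values $y_1<\dots<y_n$ in $\mathcal N$,

$$P(\mathbf I=\mathbf i,\ \mathbf Y=\mathbf y)=\mathcal P(\{i_1,\dots,i_n\})\,\frac{(N-n)!}{N!}, \tag{3}$$

because exactly $(N-n)!$ permutations give these units these values. The right-hand side does not involve $\mathbf y$. So, given $\mathbf I=\mathbf i$, the vector $\mathbf Y$ has the law of $(A_1,\dots,A_n)$.

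In the population $X$ every value equals its rank, so reporting $y_j$ costs $g(y_j)$. By Lemma 3.1, the expected loss given the data $(\mathbf i,\mathbf y)$ is $\sum_jP(J_{\mathbf i}=j)\,g(y_j)$. Averaging first over $\mathbf y$ and then over $\mathbf i$, we get

$$\sup_{x\in\Upsilon}R(\mathcal P,\delta;x)\ \ge\ E\,R(\mathcal P,\delta;X)=\sum_{\mathbf i}P(\mathbf I=\mathbf i)\sum_{j=1}^nP(J_{\mathbf i}=j)\,r_j\ \ge\ r_{j^*}.\qquad\square$$

### 4.2. Extensions and the median

**Remark 4.1.** The proof uses no property of $g$, so it applies to every loss $g(NF_x(a))$ with $g:\{0,\dots,N\}\to\mathbb R$. If values and estimates are confined to an open interval, an increasing homeomorphism onto $\mathbb R$ reduces the problem to the one above.

**Remark 4.2.** The proof also covers adaptive designs based on comparisons. Suppose that $n$ distinct units are drawn in turn, with probabilities depending on the labels already drawn and on the relative order of their values. The probability of ending with a set $S$ is then a function $w(\mathbf i)$ of the listing $\mathbf i$ of $S$ by increasing value. Thus (3) holds with $w(\mathbf i)$ in place of $\mathcal P(\{i_1,\dots,i_n\})$, and nothing else changes.

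**Remark 4.3.** If an invariant estimator is symmetric, that is, ignores the labels, then all the $J_{\mathbf i}$ have the law of a single variable $J$. Its risk under $\mathcal P_s$ is then $\sum_jP(J=j)\,r_j\ge r_{j^*}$ at every $x$. This recovers MR's Theorem 4.1 on best invariant-symmetric estimators.

Without symmetry, the law of $J_{\mathbf i}$ may depend on the order of the list $\mathbf i$, and not just on the set $S$. An example is the estimator that reports the value of the sampled unit with the smallest label. The assertion in MR's Proposition 4.1 that this law depends only on $S$ needs this amendment. Their minimax proof is unaffected, since it needs that assertion only for symmetric estimators.

Theorem 4.1 is false without invariance, so some step playing the role of Lemma 3.1 is unavoidable.

**Example 4.1.** Let $N=4$, $n=k=1$ and $G(u)=4u$. Then $g(m)=|m-1|$ and $r_{j^*}=3/2$. Consider the non-invariant estimator $Y_1-1$. If the sampled unit has rank $m$, then $NF_x(Y_1-1)\in\{0,\dots,m-1\}$. For $m=1,2,3,4$ the loss is therefore at most $1,1,1,2$, respectively, and the risk under $\mathcal P_s$ is at most $5/4$ for every $x$.

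To identify $j^*$ for the median, MR appeal to Malinovsky and Rinott (2009), where a stronger comparison, in the likelihood ratio order, is established. The stochastic order suffices for this purpose, and we prove it directly in Section 4.3.

**Corollary 4.1** (MR, Corollary 5.1). *If $N$ and $n$ are odd and $k=(N+1)/2$, then Theorem 4.1 holds with $j^*=(n+1)/2$ for every increasing $G$.*

### 4.3. Proof of Corollary 4.1

Since $G$ is increasing, it suffices to show that for each $d\in\{0,\dots,k-1\}$, the probability $P(|A_j-k|\le d)$ is largest at $j=(n+1)/2$.

The elements of $\mathcal N$ farther than $d$ from $k$ form two tails, each of size $h=k-1-d$. Let $U$ and $V$ count how many of $A_1,\dots,A_n$ fall in the lower and the upper tail. Then $|A_j-k|\le d$ exactly when $U\le j-1$ and $V\le n-j$. Given $U+V=s$, this event is

$$s-n+j\ \le\ U\ \le\ j-1. \tag{4}$$

This window contains $n-s$ integers for every $j$, and it is centered at $s/2$ when $j=(n+1)/2$.

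The conditional probability of $U=u$ is proportional to $\binom hu\binom h{s-u}$. This sequence is symmetric about $s/2$, and it is log-concave because both factors are. It is therefore nonincreasing in $|u-s/2|$, so among the windows (4) the centered one has the greatest probability. Averaging over $s$ completes the proof. $\square$

## References

[1] BLACKWELL, D. AND GIRSHICK, M. A. (1954). *Theory of Games and Statistical Decisions*. Wiley, New York.

[2] FERGUSON, T. S. (1967). *Mathematical Statistics: A Decision Theoretic Approach*. Academic Press, New York.

[3] JOSHI, V. M. (1979). The best strategy for estimating the mean of a finite population. *The Annals of Statistics* **7**, 531–536.

[4] MALINOVSKY, Y. AND RINOTT, Y. (2009). On stochastic orders of absolute value of order statistics in symmetric distributions. *Statistics and Probability Letters* **79**, 2086–2091.

[5] MALINOVSKY, Y. AND RINOTT, Y. (2011). Best invariant and minimax estimation of quantiles in finite populations. *Journal of Statistical Planning and Inference* **141**, 2633–2644. Statements are cited as in the authors' manuscript.

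[6] RINOTT, Y. (2009). Some decision-theoretic aspects of finite population sampling. In *Handbook of Statistics 29B*, eds. D. Pfeffermann and C. R. Rao. Elsevier, Amsterdam.

[7] STENGER, H. (1979). A minimax approach to randomization and estimation in survey sampling. *The Annals of Statistics* **7**, 395–399.

[8] UHLMANN, W. (1963). Ranggrößen als Schätzfunktionen. *Metrika* **7**, 23–40.

[9] WU, H. (2026). Quantum ordinal optimization under a fixed comparison budget. arXiv:2610.15791.

[10] ZIELIŃSKI, R. (1999). Best equivariant nonparametric estimator of a quantile. *Statistics and Probability Letters* **45**, 79–84.
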